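# Lifetime Privacy and the Price of Pooling

Claude

*Autonomous unpublished manuscript*

**Abstract**

A person's data is used in many analyses, run on different databases. By composition, $k$ low-sensitivity queries can be answered privately with error about $\sqrt k$. If all of them concern one database of $n$ people, a synopsis achieves error about $\sqrt n$, with only polylogarithmic dependence on $k$. We determine what synopses can achieve when the databases differ.

Suppose an arbitrarily large population is divided into *cohorts*, such as the patients of different hospitals. Each query is an arbitrary sensitivity-1 function of $s$ cohorts, of sizes $n_1\ge\dots\ge n_s$. For constant $s$, we show that the optimal error is, up to polylogarithmic factors,
$$\max_{1\le j\le s}\,(n_1n_2\cdots n_j)^{1/(j+1)}.$$
For equal sizes this is $n^{s/(s+1)}$: it is $n^{1/2}$ for one cohort, $n^{2/3}$ for two, and $n^{3/4}$ for three. The size of the population plays no role.

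The same methods settle the case of one database in which person $i$ has sensitivity $c_i$, where $c_1\ge c_2\ge\cdots$. The optimal error is $\max_t\min_{t\le i\le t^2} i\,c_i$, again up to polylogarithmic factors. This can be polynomially larger than the Euclidean norm of $c$.

## 1 Background and Summary of Results

In this section $s$ is a constant and $d$ is the number of bits in a row. We suppress factors polynomial in $d$, in $1/\varepsilon$, and in the logarithms of $n$, $k$ and $1/\delta$.

**Composition.** Dwork, Rothblum and Vadhan [9] asked what can be promised to someone whose data enters many releases, on different databases, over a lifetime. Their composition theorem shows that privacy loss grows like the square root of the number of releases. Any $k$ sensitivity-1 queries can therefore be answered with error $\sqrt k$ under a fixed lifetime budget. For queries on $n$ people each, this is trivial once $k\ge n^2$.

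**Synopses.** The same paper shows how to do far better on a single database. Boosting for queries answers any $k$ sensitivity-1 queries on the same $n$ people with error $\sqrt n$. When the queries concern different groups of people, one can apply this result to the union of the groups. The error is then the square root of the whole population, which is trivial once the population exceeds $n^2$.

So neither result covers many analyses, each on a small part of a large population. For counting queries this case is understood, and the error is still $\sqrt n$. Randomized response achieves this for one-bit rows, and the mechanism of [12] does so in general. One might expect the same answer for all low-sensitivity queries, as on a single database.

**Summary of Results.** Our main result gives the optimal error for arbitrary low-sensitivity queries that each pool $s$ cohorts. For sizes $n_1\ge\dots\ge n_s$, it is
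$$\Phi(n_1,\dots,n_s)=\max_{1\le j\le s}(n_1\cdots n_j)^{1/(j+1)}.$$

**Boosting for Cohorts.** We give a mechanism that answers every query with error $\Phi$, evaluated at that query's own cohort sizes (Theorem 3.1). The queries may combine cohorts in any pattern, and one person may take part in all of them.

**A Matching Lower Bound.** No mechanism improves on $\Phi$, for any choice of sizes (Theorem 4.1). This holds for $\varepsilon=1$ when rows have polylogarithmically many bits, and for one-bit rows when $\varepsilon$ is inverse polylogarithmic.

For equal sizes, the optimal error is thus $\min\{\sqrt k,\,n^{s/(s+1)}\}$. Independent noise, analyzed by composition, is optimal until $k=n^{2s/(s+1)}$, and further queries are then almost free. For $s=2$ we also find the optimal error for every fixed pattern of pooling (Section 5).

**Unequal Sensitivities.** People also take part unequally when they share one database but have different sensitivities $c_1\ge\dots\ge c_n$. For linear queries the error is at most $\|c\|_2$. We show that for arbitrary queries it is
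$$\Psi(c)=\max_{t\ge1}\ \min_{t\le i\le t^2} i\,c_i\qquad(c_i=0\text{ for }i>n)$$
(Theorem 6.1). For $c_i=1/\sqrt i$ this is about $n^{1/4}$, although $\|c\|_2=O(\sqrt{\log n})$.

Like the synopsis generator of [9], our mechanisms receive the queries in one batch and take exponential time. The lower bounds also apply to interactive mechanisms, but we do not know whether those can match them. Appendix A discusses other related work and the sources of our techniques.

## 2 Preliminaries and Definitions

A database assigns a row in $\{\pm1\}^d$ to each person. Two databases are *adjacent* if they differ in one row. A mechanism $\mathcal M$ is *$(\varepsilon,\delta)$-differentially private* [6, 7] if $\Pr[\mathcal M(x)\in S]\le e^\varepsilon\Pr[\mathcal M(x')\in S]+\delta$ for all adjacent $x,x'$ and all events $S$.

**Definition 2.1 (Pooled queries).** The people are publicly partitioned into *cohorts*, and cohort $u$ has $n_u$ people. A query $q$ is a real function of the database with a public *scope* $S_q$, a set of cohorts outside which $q$ does not depend on any row. It has *sensitivity 1* if $|q(x)-q(x')|\le1$ for adjacent $x,x'$. We write $\Phi(q)$ for $\Phi$ evaluated at the sizes of the cohorts in $S_q$.

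Expanding the product shows that, for $E\ge1$,
$$E\ge\Phi(n_1,\dots,n_s)\iff\prod_i\max\{1,n_i/E\}\le E.\tag{1}$$

**Standard tools.** Adding Laplace noise of scale $1/\varepsilon_0$ to a sensitivity-1 query is $\varepsilon_0$-differentially private [7]. The exponential mechanism [18], for a loss of sensitivity $\Delta$ on a finite set $Y$, is $\varepsilon_0$-differentially private. With probability $1-e^{-L}$ it returns a point whose loss is within $2\Delta(\ln|Y|+L)/\varepsilon_0$ of the minimum.

For a sum $Z$ of independent indicators, we use the Chernoff bounds $\Pr[Z\le \mathrm EZ/2]\le e^{-\mathrm EZ/8}$ and $\Pr[Z\ge2m+a]\le e^{-(m+a)/3}$, where $m\ge\mathrm EZ$ and $a\ge0$.

**Privacy cost.** We track one moment of the privacy loss, as in [2, 19]. For $\varepsilon,\delta\in(0,1]$, set $\alpha=\ln(e/\delta)/\varepsilon\ge1$. A mechanism with output densities $P_x$ has *cost* $\gamma$ if, for all adjacent $x,x'$,
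$$\mathrm E_{y\leftarrow P_x}\big[(P_x(y)/P_{x'}(y))^\alpha\big]\le e^\gamma .$$
Costs add under adaptive composition. By Markov's inequality, cost 1 implies $(\varepsilon,\delta)$-differential privacy. For $\varepsilon_0\le1$, an $\varepsilon_0$-differentially private step has expected privacy loss at most $2\varepsilon_0^2$ [9, Lemma 3.2]. By Hoeffding's lemma its cost is at most $3\alpha^2\varepsilon_0^2$.

The next lemma, a form of target charging [4], says that a sequence of coin tosses pays only for its heads. We prove it in Appendix B.

**Lemma 2.2.** *Fix adjacent $x,x'$ and a process that adaptively tosses finitely many coins. Suppose that, given the history, each coin either has the same bias under $x$ and $x'$ or is* affected*. An affected coin has heads probabilities $p,p'\in(0,1/2]$ with $|\ln(p/p')|\le\lambda\le1/(10\alpha)$. If at most $K$ affected coins can land heads, then the cost on this pair is at most $64\alpha^2\lambda^2K$.*

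**Hellinger distance.** For distributions on a finite set, let $H(P,P')=\|\sqrt P-\sqrt{P'}\|$, where $\|\cdot\|$ is the Euclidean norm. This is a metric, and $H^2$ is jointly convex. For a differentiable family of distributions with constant support,
$$\|\partial\sqrt P\|^2=\tfrac14\sum_\sigma(\partial P(\sigma))^2/P(\sigma).$$
By Cauchy–Schwarz, this quantity is also convex under mixtures whose weights do not depend on the parameter.

## 3 Boosting for Cohorts

In this section we prove the upper bound. We describe a *base reducer* in Figure 1, analyze it in Lemma 3.2, and then boost it.

**Theorem 3.1.** *Let $\mathcal Q$ consist of $k$ sensitivity-1 queries, each with at most $s$ cohorts in its scope, and let $n$ be the largest cohort size. For $\varepsilon,\delta,\beta\in(0,1]$ there is an $(\varepsilon,\delta)$-differentially private mechanism that, with probability $1-\beta$, answers every $q\in\mathcal Q$ with error*
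$$O\!\left(\Phi(q)\cdot\frac{d\,s^8\log^8(2knd/\beta)\,\log(e/\delta)}{\varepsilon}\right).$$

**Overview.** The base synopsis generator of [8, 9] samples queries, answers them with noise, and fits a synthetic database to the answers. To fit a cohort of $n$ people it needs about $n$ sampled queries involving that cohort. By the time the rarely used cohorts have that many, the popular ones have far exceeded their budgets.

We therefore fit only the popular cohorts, and keep the true rows of the others. The fit now depends on private data, so we choose it by the exponential mechanism. At error $E$, a cohort that appears in $N$ samples can be fitted if $n\le N\le E^2$. It can safely be left in place if $N\le E$. It is an obstacle when $E<N<n$.

As the sample size varies, a query's most popular cohort can be fitted throughout a window of ratio $E^2/n$. Each of the other $s-1$ cohorts is an obstacle on a window of ratio $n/E$. So some sample size works whenever $E^2/n\ge(n/E)^{s-1}$, that is, whenever $E\ge n^{s/(s+1)}$. This removes a cohort from most queries. Boosting extends the removal to all queries, and we repeat $s$ times.

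**Notation.** Let $L=\lceil Cs\ln(2knd/\beta)\rceil$ for a large absolute constant $C$. Let $b_u$ be the least power of two that is at least $dn_u$. Assign to each query the least power of two $E\ge\Phi((b_u)_{u\in S_q})$, so that $E\le4d\Phi(q)$. This splits $\mathcal Q$ into at most $L$ groups, which we treat separately. For one group, set
$$K=L^5E^2,\qquad \mu=\alpha EL^7,\qquad \varepsilon_1=14EL^4/\mu,\qquad T=\lceil2s(\ln k+71)\rceil .$$
For large $C$ we have $9s\le L$, $T\le L$, $skK+1\le e^L$ and $4kKe^T\le2^L$. At most $sk$ cohorts appear in any scope.

> **Base Reducer**
>
> Given: queries with nonempty scopes, and rates $p_q\in[e^{-T}/2k,\ 1/2k]$.
>
> 1. *Sample.* Give each cohort a count $N_u=0$. A query is *closed* once a cohort in its scope has count $K$. Make $2^L$ passes through the queries. On reaching a query $q$ that is not closed, toss a coin with heads probability $p_q$. On heads, increment $N_u$ for each $u\in S_q$. Let $N_q$ be the final number of heads of $q$.
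>
> 2. *Measure.* For each $q$ with $N_q>0$, release $\hat a_q=q(x)+\mathrm{Lap}(\mu/L)$.
>
> 3. *Classify.* For $j\in[L]$ and a power of two $\theta\in[1,E]$, use the counts after pass $2^j$ to call $u$
>
>    *heavy* if $N_u\ge K\theta b_u/E^2$, and *light* if $N_u\le K\theta/E$.
>
>    Suppose $q$ is closed after pass $2^j$ but not after pass $2^{j-1}$. Put $q$ in class $(j,\theta)$ for the least $\theta$ such that $S_q$ contains a heavy cohort and every cohort of $S_q$ is heavy or light.
>
> 4. *Fit.* For each nonempty class $(j,\theta)$, let $y$ range over assignments of rows to the heavy cohorts. Write $q^y$ for $q$ with those cohorts overwritten by $y$. Choose $y$ by the $\varepsilon_1$-private exponential mechanism with loss
>    $$\sum_{q\text{ in the class},\ N_q>0}N_q\max\{0,\,|q^y(x)-\hat a_q|-\mu\}.$$
>
> Output $q'=q^y$ for each query in a class, and $q'\equiv0$ for any other query.

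**Figure 1: The base reducer.** Each $q'$ has sensitivity 1 and does not depend on at least one cohort of $S_q$.

**Lemma 3.2.** *Suppose each $\ln p_q$ depends only on the cohorts in $S_q$ and has sensitivity at most $2L/\mu$. Then the full transcript of the base reducer has cost $O(L^{-4})$. Let $P=\sum_qp_q$. Except with probability $O(k+L^2)e^{-L}$, the queries with $|q'(x)-q(x)|>3\mu$ have total rate at most $40P/L$.*

*Proof.* We treat accuracy and then privacy.

**Accuracy.** We first check that Step 3 always finds a suitable $\theta$.

**Claim 3.3.** *If a cohort $u_0\in S_q$ has count $K$, then for some power of two $\theta\in[1,E]$ the cohort $u_0$ is heavy and every cohort of $S_q$ is heavy or light.*

*Proof.* Let $a_u=\log_2\max\{1,b_u/E\}$, an integer. By (1), $\sum_{u\in S_q}a_u\le\log_2E$. The cohort $u_0$ is heavy for each of the $1+\log_2E-a_{u_0}$ powers of two in $[1,E/2^{a_{u_0}}]$. Another cohort $u$ is neither heavy nor light exactly when
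$$\frac{N_uE^2}{Kb_u}<\theta<\frac{N_uE}{K}.$$
This open interval contains at most $a_u$ powers of two. At least one candidate therefore remains. □

For the analysis, toss all $2^L$ coins of every query in advance, including those the algorithm never examines. Let $m_j=2^jP$. Except with probability $O(k+L^2)e^{-L}$, the following all hold:

- For each $0\le j\le L$, the first $2^j$ passes contain at most $2m_j+L^2$ heads.
- Every query has at least $K$ heads among its coins.
- Every Laplace noise value has magnitude at most $\mu$.
- Every call to the exponential mechanism meets its guarantee.

Then no query closes in the first pass, and every query closes by the last. By Claim 3.3, every query lies in a class.

Fix a nonempty class $(j,\theta)$ and write $m=m_j$. At least $K$ heads have occurred by pass $2^j$. So $m\ge K/4$, there are at most $3m$ heads, and the counts sum to at most $3sm$. In particular,
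$$\sum_{u\text{ heavy}}b_u\le\frac{3smE^2}{K\theta}\le\frac{3sm}{L^5}.\tag{2}$$

The loss in Step 4 depends on $x$ only through light cohorts, so its sensitivity is at most $\Delta=K\theta/E\le K$. The true rows have loss zero. By (2), the chosen $y$ has loss at most
$$\frac{2}{\varepsilon_1}(3smE+KL)\le\frac{14mEL}{\varepsilon_1}=\frac{\mu m}{L^3}.$$
Let $B$ be the set of queries in the class with $|q^y(x)-q(x)|>3\mu$. Each head on $B$ adds more than $\mu$ to the loss. No query of the class was closed during the first $2^{j-1}$ passes. Hence $B$ has at most $m/L^3$ heads among all its coins in those passes.

We now count the sets that could play the role of $B$. A cohort with count below $L^5$ is light and not heavy, for every $\theta$. So, given $x$, $j$ and $\theta$, the set $B$ is determined by $y$ and two lists. These list the pairs $(u,N_u)$ with $N_u\ge L^5$ after passes $2^{j-1}$ and $2^j$. Each list has at most $3sm/L^5$ entries. With (2), this places $B$ in a family, fixed before the coins are tossed, of at most
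$$(skK+1)^{6sm/L^5}\,2^{3sm/L^5}\le e^{m/L^3}$$
sets.

A fixed set of rate at least $40P/L^3$ expects at least $20m/L^3$ heads in the first $2^{j-1}$ passes. It receives at most $m/L^3$ with probability at most $e^{-2.5m/L^3}$. Take a union bound over the family, and over all $(j,\theta)$ with $m_j\ge K/4$. Except with probability $L^2e^{-L}$, the set $B$ of every class has rate below $40P/L^3$. There are at most $L^2$ classes, which gives the bound $40P/L$.

**Privacy.** Let $x,x'$ differ within cohort $u$. In Step 1, only the coins of queries with $u\in S_q$ are affected, and at most $K$ of these land heads. By Lemma 2.2 the cost is $O(\alpha^2KL^2/\mu^2)=O(L^{-7})$. At most $K$ releases in Step 2 involve $u$, and they obey the same bound. Step 3 uses only the transcript. Step 4 has cost at most $L^2\cdot3\alpha^2\varepsilon_1^2=O(L^{-4})$. □

*Proof of Theorem 3.1.* We run $s$ phases. Each phase removes one cohort from every nonempty scope and changes each query's value by at most $4\mu$. Shrinking a scope preserves the condition in (1). After the last phase all queries are constants, and we release them.

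A phase has $T$ rounds and uses the attenuated reweighting of [9]. In round $t$, run the base reducer with
$$p_q=\frac{1}{2k}\exp\Big(\sum_{t'<t}e_{t',q}-T\Big)$$
to obtain queries $q_t$. Let $e_{t,q}$ be $|q_t(x)-q(x)|/\mu-3$, clipped to $[0,1]$. Given the transcript so far, $\ln p_q$ depends only on $S_q$ and has sensitivity at most $2T/\mu$, as Lemma 3.2 requires.

If the reducer succeeds, the total rate grows by a factor of at most $1+40(e-1)/L\le e^{70/L}$ in that round. So every query satisfies
$$\sum_te_{t,q}\le\ln k+70<T/(2s).$$
Thus $|q_t(x)-q(x)|\ge4\mu$ in fewer than $T/(2s)$ rounds. Some cohort of $S_q$ is removed in at least $T/s$ rounds. Replace $q$ by the pointwise median of the $q_t$ from those rounds. The median has sensitivity 1, does not depend on that cohort, and is within $4\mu$ of $q$ at $x$.

The final error is at most $4s\mu\le4\alpha d\,\Phi(q)L^8$. Over all groups and phases there are at most $L^3$ calls to the reducer. The total cost is $O(1/L)\le1$, and the total failure probability is at most $\beta$. □

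## 4 A Matching Lower Bound

In this section $s$ is fixed, $n$ is sufficiently large, and $\ell=\lceil\log_2n\rceil$. We assume
$$d\le n^{1/3}\qquad\text{and}\qquad\eta:=\frac{e^\varepsilon-1}{d}+\delta\le\ell^{-16s}.\tag{3}$$
We say that a set of queries *forces error* $\lambda$ if no $(\varepsilon,\delta)$-differentially private mechanism answers all of them within $\lambda$, with probability $9/10$, on every database.

**Theorem 4.1.** *Assume (3). Let $n=n_1\ge\dots\ge n_s$ and $\Phi=\Phi(n_1,\dots,n_s)$. There are at most $\Phi^2$ sensitivity-1 queries, each on cohorts of sizes $n_1,\dots,n_s$, that force error $\Phi/(4d\,\ell^{s+13})$.*

**The Setup.** Let $0\le h<s$. Let $E\le n$ be a power of 2, and let $R_1,\dots,R_h\ge1$ be powers of 4. Put
$$t_r=E/\sqrt{R_1\cdots R_r}\quad(0\le r\le h),\qquad M=256\,t_h^2,$$
and suppose $t_h\ge n^{1/3}$. Arrange the cohorts in a tree of depth $h$, in which each node at depth $r-1$ has $R_r$ children. We will deduce the theorem from the following statement.

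**Proposition 4.2.** *Assume (3). Suppose cohorts at depth $r<h$ have at least $\ell^{s+13}ER_{r+1}$ people, and leaves have at least $\ell^{s+13}M$. Then there are $256E^2$ sensitivity-1 queries, whose scopes are root-to-leaf paths, that force error $E/(2d)$.*

**Overview and Challenges.** Each leaf receives a secret *source* of $M$ random bits, and we encode all the sources into a database. The encoding needs two opposing properties.

It must be *rigid*: changing more than $t_h$ bits of a leaf's source should require changing about $E$ rows on its path. Sensitivity-1 queries then reveal inner products with the source to within $O(\sqrt M)$, which suffices for a reconstruction attack.

It must also be *smooth*: privacy for rows should imply privacy for a typical source bit. An ordinary error-correcting code fails here, since it turns one changed bit into many changed rows.

We record parities of the source at every scale of Hamming distance. Parities for large scales are stored at the leaf. Those for small scales are mixed with the parities of its $R$ siblings by an orthogonal matrix, and passed to the parent. Mixing multiplies the price of changing one parity by $\sqrt R$, but it preserves sums of squared derivatives. The parent treats what it receives as a new source.

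The remaining difficulty is that a mechanism might notice which bit is being changed and concentrate its sensitivity there. To prevent this, the encoding always has many bits partway through a change.

### 4.1 The Encoding

Set $w=\ell^2$ and $\kappa=\ell^4$. The first ingredient is a standard parity sketch [15], whose proof is in Appendix B.

**Lemma 4.3.** *For integers with $n^{1/3}\le t<2m\le n^{O(1)}$, there are $wt$ subsets of $[m]$, called* checks*, such that:*

1. *every element lies in at most $2w$ checks;*
2. *every check has at most $2wm/t$ elements;*
3. *every set of size in $(t/2,t]$ has odd intersection with at least $wt/4$ checks.*

**Spreading.** For $R=4^a$, let $O$ be the $a$-th tensor power of $\frac12\mathbf 1\mathbf 1^{\mathsf T}-I_4$. This matrix is orthogonal, its entries are $\pm1/\sqrt R$, and its rows sum to 1. Fix a continuously differentiable, 1-Lipschitz map $\psi:\mathbb R\to[-\frac12,\frac12]$ that is the identity on $[-\frac14,\frac14]$.

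To *spread* $y\in[-1,1]^R$, toss independent $\pm1$ coins $\xi_{i,p}$, for $i\in[R]$ and $p\in[\kappa]$, with means $\psi((Oy)_i/\ell)$. The *reading* of $y_v$ from the coins is
$$\hat y_v=\frac{\ell}{\kappa}\sum_{i,p}O_{iv}\,\xi_{i,p}.$$
Changing one coin changes a reading by at most $1/\sqrt R$.

**Blocks.** A *block* of depth $r$ and length $m$ consists of a string $z_v\in\{\pm1\}^m$ for every node $v$ at depth $r$. We write $|B|$ for the total number of bits in a block $B$. Each block is either *stored* or *virtual*. The source is a virtual block of depth $h$ and length $M$, with uniform bits. Every virtual block is expanded as in Figure 2, using fresh randomness.

> **Expanding a virtual block** of depth $r$ and length $m$
>
> Its *scales* $t^{(1)}>\dots>t^{(J)}$ are the powers of two strictly between $t_r$ and $2m$. For each scale, fix checks from Lemma 4.3 and use them at all nodes.
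>
> 1. Give each bit $z_{v,i}$ an independent *phase* $\tau_{v,i}\in[0,J]$. The phase has density $\beta_j=t^{(j)}/(128m)$ on $(j-1,j)$, and its remaining mass is at 0.
>
> 2. Let $\phi_j(\tau)$ be $1$ for $\tau\le j-1$, be $-1$ for $\tau\ge j$, and be linear in between. The *value* at $v$ of a check $F$ of the $j$-th scale is
>    $$y_{v,F}=\prod_{i\in F}z_{v,i}\,\phi_j(\tau_{v,i}).$$
>
> 3. Each scale $t=t^{(j)}$ produces one *successor* block.
>    - If $t>E$, spread each $y_{v,F}$ on its own, with $R=1$. The coins form a stored block of depth $r$ and length $\kappa wt$.
>    - If $t\le E$, then $r\ge1$. For each check $F$ and each family of $R_r$ siblings, spread their values together. The coins form a virtual block of depth $r-1$ and length $\kappa wtR_r$.

**Figure 2: One step of the encoding.** As a bit's phase runs from $0$ to $J$, the bit is flipped in one scale after another.

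To form the database, cut each stored string $z_v$ into rows of $d$ bits, pad the last row, and give the rows to distinct people of cohort $v$. All other people get a fixed row.

The cohorts are large enough for this. We have $J=O(\ell)$, so there are $O(\ell^s)$ stored blocks. Each has length at most $2\ell^{12}ER_{r+1}$ at depth $r<h$, and at most $2\ell^6M$ at depth $h$.

Call an execution of the encoding *typical* if both of the following hold:

- **(T1)** For every virtual block, node and $j$, at most $t^{(j)}/32$ bits have phase above $j-1$.
- **(T2)** Every reading is within $1/2$ of the value that was spread.

**Claim 4.4.** *An execution is typical with probability $1-o(1)$.*

*Proof.* There are $n^{O(1)}$ conditions, so it suffices to show that each fails with probability $e^{-\Omega(\ell^2)}$. In (T1) the expected number of bits is at most $2\beta_jm=t^{(j)}/64$, and $t^{(j)}\ge n^{1/3}$. The Chernoff bound applies.

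For (T2), the values of a check at sibling nodes are independent and identically distributed, because each is generated within its own subtree. The rows of $O$ sum to 1, so $(Oy)_i$ has mean in $[-1,1]$. By Hoeffding's inequality, $\|Oy\|_\infty\le\ell/4$ except with probability $e^{-\Omega(\ell^2)}$. Given such a $y$, the reading $\hat y_v$ has mean $y_v$, and its coefficients have squared sum $\ell^{-2}$. A second use of Hoeffding's inequality finishes the proof. □

### 4.2 Rigidity

**Lemma 4.5.** *Suppose two typical executions give databases that differ in at most $E/d$ rows on the path to some leaf. Then their sources at that leaf differ in at most $t_h$ bits.*

*Proof.* We show by induction on $r=0,\dots,h$ that, at the depth-$r$ node of the path, every virtual block differs in at most $t_r$ bits.

Suppose one differs on a set $D$ with $|D|>t_r$. The power of two $t$ with $t/2<|D|\le t$ is a scale of this block. At least $wt/4$ checks of that scale meet $D$ in an odd number of elements. By (T1), at most $2\cdot2w\cdot t/32=wt/8$ checks contain a bit altered by its phase in either execution.

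So at least $wt/8>t$ checks have value $1$ in one execution and $-1$ in the other. By (T2) their readings differ by at least 1. The successor block therefore differs in more than $t\sqrt R$ bits on the path.

If $t>E$, these are more than $E$ stored bits, and they occupy more than $E/d$ rows. If $t\le E$, they are more than $t_r\sqrt{R_r}=t_{r-1}$ bits of a virtual block at the parent. Both are contradictions. □

### 4.3 Smoothness

Fix an $(\varepsilon,\delta)$-differentially private mechanism with finite range. For a block $B$, let $\omega$ be any assignment to the stored blocks other than $B$ and its descendants under the successor relation. Let $P_{B,\omega}(z)$ be the mechanism's output distribution when $B$ has value $z$, its descendants are generated from $z$, and the remaining stored blocks equal $\omega$.

For $u\in[-\frac12,\frac12]^{B}$, write $z\leftarrow u$ for independent signs with means $u$, and set $\bar P_{B,\omega}(u)=\mathrm E_{z\leftarrow u}P_{B,\omega}(z)$. Every coin takes each sign with probability at least $1/4$, so the families differentiated below have constant support. Define
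$$\rho(B)=\sup_{\omega,u}\frac1{|B|}\sum_{b\in B}\Big\|\frac{\partial}{\partial u_b}\sqrt{\bar P_{B,\omega}(u)}\Big\|^2 .$$
Let $z^b$ denote $z$ with bit $b$ flipped.

**Claim 4.6.** *If $B$ is stored, then $\rho(B)\le12\eta$.*

*Proof.* Consider the bits $\zeta$ of one row. By convexity we may fix all other rows. Let $P_\zeta$ be the output distribution and let $\bar P=\mathrm E P_\zeta$. Then
$$\partial_b\bar P=\mathrm E[P_\zeta\, g_b],\qquad g_b=\zeta_b/(1+u_b\zeta_b).$$
The $g_b$ are independent, have mean zero, and satisfy $|g_b|\le2$.

Split $P_\zeta=f_\zeta+f'_\zeta$, where $f_\zeta=\min\{P_\zeta,e^\varepsilon\bar P\}$. By privacy, $f'_\zeta$ has total mass at most $\delta$. Bessel's inequality gives
$$\sum_b\sum_\sigma\frac{\mathrm E[f_\zeta(\sigma)g_b]^2}{\bar P(\sigma)}\le4\sum_\sigma\frac{\mathrm E[f_\zeta(\sigma)^2]-\mathrm E[f_\zeta(\sigma)]^2}{\bar P(\sigma)}\le4\big(e^\varepsilon-(1-\delta)^2\big).$$
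The last step uses $f_\zeta\le e^\varepsilon\bar P$ for the first term and Cauchy–Schwarz for the second. Also $\mathrm E[f'_\zeta(\sigma)g_b]^2\le4\bar P(\sigma)\,\mathrm Ef'_\zeta(\sigma)$, so the same sum for $f'$ is at most $4d\delta$.

The row therefore contributes at most $2(e^\varepsilon-1)+6d\delta\le6d\eta$ to $\sum_b\|\partial_b\sqrt{\bar P}\|^2$. Stored strings have length at least $d$, so $B$ occupies at most $2|B|/d$ rows. □

**Claim 4.7.** *Let $B$ be virtual, with successors $B_1,\dots,B_J$, and let $\rho^*=\max_j\rho(B_j)$. For all $\omega$ and $u$,*
$$\frac1{|B|}\sum_{b\in B}\mathrm E_{z\leftarrow u}H^2\big(P_{B,\omega}(z),P_{B,\omega}(z^b)\big)\le\ell^{15}\rho^*.\tag{4}$$
*Moreover, $\rho(B)\le\ell^{15}\rho^*$.*

*Proof.* The second statement follows from the first. Fix all bits but $b$, and let $P_\pm$ be the two output distributions. Their mixture $\bar P$ is at least $(P_++P_-)/4$, so
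$$\|\partial_b\sqrt{\bar P}\|^2\le\frac14\sum_\sigma\frac{(P_+(\sigma)-P_-(\sigma))^2}{P_+(\sigma)+P_-(\sigma)}\le H^2(P_+,P_-).$$
Now average over the other bits, using convexity.

To prove (4), let $G_{z,b}(\tau)$ be the output distribution given $z$ and given that bit $b$ has phase $\tau$. Let $\Lambda(z,b)$ be the length of the curve $\sqrt{G_{z,b}(\tau)}$, for $0\le\tau\le J$. The distribution $P_{B,\omega}(z)$ is a mixture of the $G_{z,b}(\tau)$, and $G_{z,b}(J)=G_{z^b,b}(0)$. By the triangle inequality and convexity,
$$H\big(P_{B,\omega}(z),P_{B,\omega}(z^b)\big)\le\Lambda(z,b)+\Lambda(z^b,b).$$
The probabilities of $z$ and $z^b$ differ by a factor of at most 3. Hence the left side of (4) is at most
$$\frac8{|B|}\sum_b\mathrm E_z\Lambda(z,b)^2\le\frac{8J}{|B|}\sum_j\mathrm E_z I_j(z),\qquad I_j(z)=\sum_b\int_{j-1}^j\Big\|\frac{d}{d\tau}\sqrt{G_{z,b}(\tau)}\Big\|^2d\tau.\tag{5}$$

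Fix $z$ and $j$. Call a bit *moving* if its phase lies in $(j-1,j)$. Condition on all phases of $B$, and on the values $\omega'$ of the stored blocks other than $B_j$ and its descendants. The output distribution is then $\bar P_{B_j,\omega'}(U)$, where $U$ is the vector of coin means for $B_j$.

Varying a phase within $(j-1,j)$ affects no other scale, so it does not change the law of $\omega'$. Since phases have density $\beta_j$ on this interval, convexity gives
$$I_j(z)\le\frac1{\beta_j}\,\mathrm E\sum_{b\text{ moving}}\Big\|\frac{\partial}{\partial\tau_b}\sqrt{\bar P_{B_j,\omega'}(U)}\Big\|^2\le\frac{\mathrm E\|A\|_{\rm op}^2}{\beta_j}\,|B_j|\,\rho^*.$$
Here $A$ is the Jacobian of $U$ with respect to the moving phases. The last step is the chain rule together with the matrix inequality $\|DA\|_F\le\|D\|_F\|A\|_{\rm op}$.

It remains to bound $A$. Let $Y$ be the largest number of moving bits in any check of this scale, at any node. Each check expects at most $w/64$ moving bits, so $\mathrm EY\le2w$ by the Chernoff bound. The Jacobian of the check values has entries of magnitude at most 2. It has at most $2w$ nonzero entries per column and $Y$ per row, so its squared operator norm is at most $8wY$.

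Because $O$ is orthogonal, the map from check values to coin means has squared Lipschitz constant at most $\kappa/\ell^2$, whatever the value of $R$. Thus $\mathrm E\|A\|_{\rm op}^2\le16\ell^6$.

Finally, $|B_j|/|B|=\kappa wt^{(j)}/m=128\ell^6\beta_j$. So $I_j(z)\le2048\,\ell^{12}|B|\rho^*$, and (5) is $O(\ell^{14})\rho^*$. □

A chain of successors contains at most $h+1\le s$ virtual blocks. Let $P(z)$ be the output distribution when the source is $z$. For a uniform source $z$ and a uniform source bit $b$, the two claims give
$$\mathrm E\,H^2\big(P(z),P(z^b)\big)\le12\,\ell^{15s}\eta=o(1).\tag{6}$$

### 4.4 Putting It Together

*Proof of Proposition 4.2.* Let $a_1,\dots,a_M\in\{\pm1\}^M$ be the rows of a Hadamard matrix. For a leaf $v$ and $i\in[M]$, let $Z_{v,i}$ be the set of databases produced by typical executions with $\langle a_i,z_v\rangle\le0$. Define $q_{v,i}(x)$ to be the least number of rows, on the path to $v$, in which $x$ differs from a member of $Z_{v,i}$. These queries have sensitivity 1, and there are $MR_1\cdots R_h=256E^2$ of them.

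On a typical execution, $q_{v,i}=0$ if $\langle a_i,z_v\rangle\le0$. By Lemma 4.5, $q_{v,i}>E/d$ if $\langle a_i,z_v\rangle>2t_h=\sqrt M/8$.

Suppose a private mechanism has error at most $E/(2d)$ with probability $9/10$. Replace each answer by the sign $\sigma_{v,i}$ that is $+1$ exactly when the answer exceeds $E/(2d)$. The result is a private mechanism with finite range. When the execution is typical and the answers are accurate,
$$\sigma_{v,i}\langle a_i,z_v\rangle\ge|\langle a_i,z_v\rangle|-\sqrt M/4 .$$

Put $f_v=M^{-1/2}\sum_i\sigma_{v,i}a_i$, so that $\|f_v\|^2=M$. The fourth-moment bound gives $\mathrm E|\langle a_i,z_v\rangle|\ge\sqrt{M/3}$. Both $|\langle f_v,z_v\rangle|$ and $M^{-1/2}\sum_i|\langle a_i,z_v\rangle|$ are at most $M$, and the good event fails with probability at most $0.11$. Therefore
$$\mathrm E\langle f_v,z_v\rangle\ge M\big(1/\sqrt3-1/4-0.22\big)\ge M/10.$$
Equivalently, for a uniform source bit $b$, we have $\mathrm E[f_bz_b]\ge1/10$ and $\mathrm Ef_b^2=1$.

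On the other hand, any function $f$ satisfies
$$|\mathrm E_Pf-\mathrm E_{P'}f|\le H(P,P')\sqrt{2\mathrm E_Pf^2+2\mathrm E_{P'}f^2}.$$
Pairing $z$ with $z^b$ and applying Cauchy–Schwarz, we obtain
$$\mathrm E[f_bz_b]=\tfrac12\mathrm E\big[z_b(\mathrm E_{P(z)}f_b-\mathrm E_{P(z^b)}f_b)\big]\le\sqrt{\mathrm EH^2(P(z),P(z^b))}.$$
This contradicts (6). □

*Proof of Theorem 4.1.* Choose $j$ with $\Phi^{j+1}=n_1\cdots n_j$, and let $h=j-1$. Since $\Phi^j\ge n_1\cdots n_{j-1}$, we have $n_j\ge\Phi$.

Give the leaves $n_1=n$ people. For $1\le r\le h$, give the nodes at depth $r-1$ exactly $n_{r+1}$ people, and let $R_r$ be the largest power of 4 not exceeding $n_{r+1}/\Phi$. Then
$$4^{-h}\Phi^2/n\le R_1\cdots R_h\le\Phi^2/n .$$
Let $E$ be the largest power of 2 not exceeding $\Phi/\ell^{s+13}$. It follows that
$$\ell^{s+13}ER_r\le n_{r+1},\qquad \ell^{s+13}M\le n,\qquad t_h\ge\frac{\sqrt n}{2\ell^{s+13}}\ge n^{1/3}.$$
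Apply Proposition 4.2, and add unused cohorts of sizes $n_{j+1},\dots,n_s$ to each scope. □

## 5 Applications

In this section we assume (3) and $\varepsilon\le1$, and take $d$, $1/\varepsilon$, $\log(1/\delta)$ and $\log k$ to be polylogarithmic in $n$. The notation $\tilde\Theta$ hides polylogarithmic factors.

**Corollary 5.1 (When composition is optimal).** *Fix $s$, and let $k\ge n$. The optimal worst-case error for $k$ sensitivity-1 queries, each pooling $s$ cohorts of $n$ people, is $\tilde\Theta(\min\{\sqrt k,\,n^{s/(s+1)}\})$.*

*Proof.* The upper bounds come from independent Laplace noise with the composition theorem of [9], and from Theorem 3.1. For the lower bound, apply Theorem 4.1 with all sizes equal to $\min\{n,\lfloor k^{(s+1)/(2s)}\rfloor\}$. Then pad the cohorts and the list of queries. □

In particular, for every $\gamma>0$ there is a constant $s$ for which independent noise remains optimal up to $k=n^{2-\gamma}$.

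**Corollary 5.2 (Every pattern of pairs).** *Let $G$ be any graph of maximum degree $\Delta\ge1$ whose vertices are cohorts of $n$ people, and let $k\ge n^{4/3}$. The optimal worst-case error for $k$ sensitivity-1 queries whose scopes are edges of $G$ is $\tilde\Theta(\min\{\sqrt{n\Delta},\,n^{2/3}\})$.*

*Proof.* Theorem 3.1 gives the bound $n^{2/3}$. For the other upper bound, split $G$ into at most $2\Delta$ matchings. Within a matching, treat each edge as one cohort and use Theorem 3.1 with $s=1$. Composing over the matchings costs a factor $\tilde O(\sqrt\Delta)$.

For the lower bound, apply Proposition 4.2 with $s=2$ and $h=1$ to a star in $G$. Take $R_1$ to be the largest power of 4 not exceeding $\min\{\Delta,n^{1/3}\}$, and $E$ to be the largest power of 2 not exceeding $\sqrt{nR_1}/\ell^{15}$. □

## 6 Unequal Sensitivities

**The Setup.** We return to a single database of $n$ people. A query has *profile* $c$, where $c_1\ge\dots\ge c_n>0$, if changing row $i$ changes its value by at most $c_i$. Recall that $\Psi=\max_t\min_{t\le i\le t^2}ic_i$, where $t$ ranges over positive integers and $c_i=0$ for $i>n$.

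**Theorem 6.1.**

1. *For $\varepsilon,\delta,\beta\in(0,1]$ and any $k$ queries of profile $c$, there is an $(\varepsilon,\delta)$-differentially private mechanism that, with probability $1-\beta$, answers all of them with error*
$$O\big(\Psi\, d\log^8(2knd/\beta)\log(e/\delta)/\varepsilon\big).$$
2. *If $n$ is large and (3) holds with $s=1$, then at most $n$ queries of profile $c$ suffice to force error $\Omega(\Psi/(d^{3/2}\log^6n))$.*

*Proof.* **Upper bound.** Call $i$ a *gap* if $ic_i\le\Psi$. Both $1$ and $n+1$ are gaps, and every interval $[t,t^2]$ contains one. Starting from $a=1$, let $a'$ be the largest gap not exceeding $\min\{(a+1)^2,n+1\}$. One phase removes the people $a,\dots,a'-1$ from all queries, and we continue from $a'$. Every two phases either finish or at least square $a+1$, so there are $O(1+\log\log(2n))$ phases.

Use the parameters of Section 3 with $s=1$ and $E=2d\Psi$, and replace the base reducer by the following:

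1. Draw $m=L^2a'd$ queries independently, with probabilities proportional to $p_q$.
2. Answer each with noise $\mathrm{Lap}(\mu/L)$.
3. Choose rows $y$ for the people $a,\dots,a'-1$ by the exponential mechanism of Figure 1, summing the loss over the draws.

All remaining people have sensitivity at most $c_a\le\Psi/a\le2\Psi/\sqrt{a'}$, so $mc_a^2\le L^2E^2$. Each draw is $(4Lc_a/\mu)$-differentially private, and so is each noisy answer. The cost of the reducer is again $O(L^{-4})$.

The loss depends only on people $i\ge a'$, so its sensitivity is at most $m\Psi/a'$. There are at most $2^{a'd}$ candidates $y$. Except with probability $(m+1)e^{-L}$, all noise values are at most $\mu$ in magnitude and the chosen $y$ has loss at most $2mEL/\varepsilon_1\le\mu m/L^3$. It then errs by more than $3\mu$ on at most $m/L^3$ draws.

A fixed $y$ that errs by more than $3\mu$ on a $40/L$ fraction of the rate does this well with probability at most $e^{-5m/L}$. A union bound over $y$ gives the accuracy guarantee of Lemma 3.2, with total failure probability at most $(m+2)e^{-L}$.

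Now boost as in Theorem 3.1. Medians preserve the profile, and each phase adds error at most $4\mu$. There are at most $L^2$ rounds in all, so the total cost is at most 1 and the failure probability is at most $\beta$.

**Lower bound.** Let $t$ attain the maximum in $\Psi$. Then $t^2\le n$.

First suppose that $t$ exceeds both $d^{3/2}$ and a large constant. Run the construction of Section 4 with $t^2$ in place of $n$, so that $\ell=\lceil\log_2t^2\rceil$. Take $h=0$, and let $E$ be the largest power of 2 not exceeding $t/\ell^4$. Every successor of the source is stored. Give these blocks to people $1,2,\dots$ in order of increasing scale.

The block of scale $t'$ lies among the first $2\ell^6t'$ people, and $t\le2\ell^6t'\le t^2$. Each of its rows therefore has $c_i\ge\Psi/(2\ell^6t')$.

Consider two typical executions whose sources differ in more than $t_0$ bits. By the proof of Lemma 4.5, the block of some scale $t'$ differs in more than $t'$ bits. The two databases are then more than $\Psi/(2d\ell^6)$ apart in the distance $\sum_{i:x_i\ne x_i'}c_i$. Define the queries of Section 4.4 using this distance. They have profile $c$, and the same argument shows that they force error $\Psi/(4d\ell^6)$.

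Otherwise $t=O(d^{3/2})$, and so $\Psi\le tc_1=O(d^{3/2}c_1)$. Ask for $c_1/2$ times each bit of the first row. Answers with error at most $c_1/3$ identify that row. Fix one value of the row. Some other value is then reported with probability at most $0.1/(2^d-1)$, so privacy requires
$$0.9\le0.1e^\varepsilon/(2^d-1)+\delta .$$
This is impossible, because (3) gives $e^\varepsilon\le1+d$ and $\delta\le1/2$. □

## A Additional Related Work

The closest earlier result is the synopsis generator of [9]. It corresponds to the case $s=1$ of Theorem 3.1, and to equal sensitivities in Theorem 6.1, and it has better dependence on $d$ and on the logarithms.

Kairouz, Oh and Viswanath [13] determine the worst-case privacy loss of composing given mechanisms. That does not limit a curator who coordinates the answers, whereas Corollary 5.1 does. Smith et al. [20] study analyses on overlapping parts of the data, and bound the loss by composing the analyses that touch a common record. Their bound grows with the number of such analyses. Per-person privacy budgets appear in [11, 14], and the rule that closes queries in Figure 1 is in that spirit.

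De [5] separates arbitrary low-sensitivity queries from counting queries under pure differential privacy, also using distances to sets of databases. His hard instances are easy under approximate privacy.

Several ingredients of our lower bound are borrowed. The final step is the Dinur–Nissim reconstruction attack, in the Hadamard form of [10]. Claim 4.6 is a score calculation of the kind used in fingerprinting arguments [3, 17]. Sparse parities at each distance scale come from [15], and flattening by a Hadamard matrix is familiar from [1]. The robust Gray codes of [16] also combine error correction with gradual change, for a single integer.

## B Deferred Proofs

*Proof of Lemma 2.2.* Let $\gamma=64\alpha^2\lambda^2\le1$. We show that for each affected coin,
$$p\Big(\frac p{p'}\Big)^{\alpha}e^{-\gamma}+(1-p)\Big(\frac{1-p}{1-p'}\Big)^{\alpha}\le1.\tag{7}$$
Let $1+\xi$ be the likelihood ratio of the outcome, and let $\mathrm E'$ denote expectation under $p'$. Then $|\xi|\le2\lambda$, $\mathrm E'\xi=0$, and $\mathrm E'\xi^2\le8p'\lambda^2$. Taylor's theorem gives
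$$(1+\xi)^{1+\alpha}\le1+(1+\alpha)\xi+2\alpha^2\xi^2 .$$
Without the factor $e^{-\gamma}$, the left side of (7) equals $\mathrm E'(1+\xi)^{1+\alpha}$, which is at most $1+16\alpha^2\lambda^2p'$. The heads term is at least $p'e^{-2\alpha\lambda}\ge p'/2$. Multiplying it by $e^{-\gamma}$ therefore subtracts at least $p'\gamma/4=16\alpha^2\lambda^2p'$. This proves (7).

Let $W$ be the likelihood ratio of the history, and let $N$ be the number of affected heads so far. By (7), $W^\alpha e^{-\gamma N}$ is a supermartingale under $x$. Since $N\le K$, we conclude that $\mathrm EW^\alpha\le e^{\gamma K}$. □

*Proof of Lemma 4.3.* Put each element in each check independently with probability $1/t$. By the Chernoff bound, items 1 and 2 fail with probability at most $n^{O(1)}e^{-w/6}=o(1)$.

A set $D$ with $|D|>t/2$ has odd intersection with a given check with probability
$$\tfrac12\big(1-(1-2/t)^{|D|}\big)\ge\tfrac12(1-e^{-1})>0.31 .$$
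By Hoeffding's inequality, item 3 fails for $D$ with probability $e^{-\Omega(\ell^2t)}$. There are at most $(m+1)^t=e^{O(\ell t)}$ sets of size at most $t$, so all three items hold with probability $1-o(1)$. □
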